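# Halving the Error Bounds for Universal Prediction of Nonbinary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence over a finite alphabet is drawn from an unknown member $\mu$ of a countable class, and $\xi$ is a mixture over the class in which $\mu$ has weight $e^{-d}$. Hutter proved that predicting the $\xi$-most probable symbol costs at most $2\sqrt{Ed}+2d$ expected errors beyond the $E$ errors of the best informed predictor. The leading constant 2 is sharp for this rule. We show that the optimal constant over all predictors is 1. Two explicit randomized rules, each with one tuned parameter, achieve exactly half of the best known horizon-free bounds in squared distance and in relative entropy, for every alphabet. A single parameter-free predictor achieves the factor $\frac12+o(1)$ as $d\to\infty$, uniformly in the time and the environment. The leading constant 1 is also attained by a deterministic predictor. We prove matching lower bounds and give extensions to bounded losses and to losses that depend on earlier actions.

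## 1 Introduction

Bayesian sequence prediction has two steps. The unknown distribution $\mu$ is replaced by a mixture $\xi$ over a class $M$, following Solomonoff [1], and the conditional probabilities of $\xi$ are turned into a guess. The customary second step is the rule $\Theta_\xi$, which guesses the most probable symbol. Let $E$ be the expected number of errors of the best predictor that knows $\mu$, and let $d=\ln(1/w_\mu)$, where $w_\mu$ is the weight of $\mu$. The main theorem of Hutter [2] implies that the excess number of errors of $\Theta_\xi$, its *regret*, is at most
$$d+\sqrt{4Ed+d^2}\;\le\;2\sqrt{Ed}+2d .$$
Hutter [3] later proved this with a squared distance in place of $d$, and showed that form to be essentially optimal for deterministic predictors. Yang, Eminyan, Schlüter and Ney [4, 5] found the sharp relative entropy bound for the same rule. All these bounds have leading constant 2.

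We show that half of this worst-case regret is caused by the second step and can be removed. Suitable randomized rules halve the bound of [3] and the horizon-free bound of [4] exactly (Section 3). Our main result is a predictor without any parameter whose regret is at most
$$(1+o(1))\big(\sqrt{Ed}+d\big)$$
at all times, where $o(1)$ is an explicit function of $d$ alone. A deterministic version has the same leading term (Section 4). No predictor has a smaller leading constant, and $\Theta_\xi$ really needs the constant 2, even for uniform weights (Section 5). Section 6 lowers the constant for general losses from 2 to the optimal $\sqrt2$, and answers a question of [2, Section 5.5] about losses depending on earlier actions.

The closest results outside the Bayesian setting concern prediction with expert advice. For binary sequences and $K$ experts, the randomized algorithms of Vovk [6] and Cesa-Bianchi et al. [7] have regret $\sqrt{L\ln K}+\frac12\log_2K$, if a bound $L$ on the loss of the best expert is supplied in advance. In this tuned, binary, finite case the constant 1 is therefore known. Without knowledge of $L$, the best constant we know of is the asymptotic $\sqrt2$ of Yaroshinsky, El-Yaniv and Seiden [8]. These results hold for individual sequences, whereas ours hold in expectation, as in [2]. Our main predictor needs no tuning and allows any finite alphabet, countable class and weights. It consults only $\xi$, and its bound depends on the actual distance between $\mu$ and $\xi$, which may be far smaller than $d$.

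## 2 Setup

### 2.1 Strings and Mixtures

Let $\mathcal A=\{1,\dots,N\}$, $x_{1:n}=x_1\dots x_n$ and $x_{<k}=x_{1:k-1}$. Let $M$ be a finite or countable set of probability measures on infinite sequences over $\mathcal A$, with weights $w_\nu>0$ summing to 1. Put
$$\xi=\sum_{\nu\in M}w_\nu\,\nu,\qquad d_\mu=\ln\frac1{w_\mu}.$$
The true distribution is $\mu\in M$, and $\mathbf E$ denotes expectation under $\mu$. At a given history $x_{<k}$ we abbreviate
$$y_i=\mu(i\mid x_{<k}),\qquad z_i=\xi(i\mid x_{<k}),\qquad m\in\arg\max_i y_i .$$
Conditional distributions at null histories are chosen arbitrarily.

### 2.2 Distances

With $|\cdot|$ the Euclidean norm, define
$$s_k=|y-z|^2,\qquad h_k=\sum_iy_i\ln\frac{y_i}{z_i},\qquad S_n=\sum_{k\le n}\mathbf Es_k,\qquad H_n=\sum_{k\le n}\mathbf Eh_k .$$
The convergence theorem of [2, Section 3] gives
$$S_n\;\le\;H_n\;=\;\mathbf E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\;\le\;d_\mu. \tag{1}$$
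We also use a standard consequence of Jensen's inequality. For probability vectors $y,z$ and real numbers $f_i$,
$$\sum_iz_ie^{f_i}\le1\quad\Longrightarrow\quad\sum_iy_if_i\le\sum_iy_i\ln\frac{y_i}{z_i}. \tag{2}$$

### 2.3 Predictors and Known Bounds

A predictor $\Theta$ assigns to each history a probability vector $p$ and draws its guess from $p$. It is *deterministic* if $p$ is always a point mass. The expected errors of $\Theta$, those of the best informed predictor, and the regret are
$$E_{n\Theta}=\sum_{k\le n}\mathbf E[1-p\cdot y],\qquad E_{n\mu}=\sum_{k\le n}\mathbf E[1-y_m],\qquad R_{n\Theta}=E_{n\Theta}-E_{n\mu}\ge0 .$$
Define
$$B(E,S)=S+\sqrt{4ES+S^2},\qquad C(E,H)=\inf_{0<c<1}\frac{H-E\ln(1-c^2)}{\ln(1+c)} .$$
Theorem 2 of [2] states that $R_{n\Theta_\xi}\le B(E_{n\mu},H_n)$. Its two refinements are
$$R_{n\Theta_\xi}\le B(E_{n\mu},S_n),\qquad R_{n\Theta_\xi}\le C(E_{n\mu},H_n). \tag{3}$$
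The first is from [3]. The second is the horizon-free part of [4, Theorem 2] in variational form, with the history at a uniformly random time as the observation. We use (3) only for comparison.

## 3 Smoothed Prediction

We let every symbol that is nearly the most probable receive some probability. Both rules below are projections onto the simplex, known as sparsemax [9]. For a binary alphabet the first is a ramp of the kind used by Feder, Merhav and Gutman [10]. Randomizing a forecast so that its estimation error pays for the regret is also the idea behind [11, 12].

### 3.1 Inequality for the Squared Distance

For $0<a<1$, the predictor $\Theta^a$ uses
$$p_i=\frac{\max\{z_i-\theta,0\}}{2a(1-a)},$$
where $\theta\in\mathbb R$ is determined by $\sum_ip_i=1$. We claim that
$$(1-a)(1-p\cdot y)\;\le\;(1-y_m)+\frac{|y-z|^2}{4a}. \tag{4}$$

Let $I=\{i:p_i>0\}\cup\{m\}$ and $q=|I|$. Define $v_i=\delta_{im}-(1-a)p_i-a/q$ for $i\in I$, and $v_i=0$ otherwise. Then $\sum_iv_i=0$. Since $\sum_{i\in I}y_i\le1$,
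$$\begin{aligned}(1-a)(1-p\cdot y)-(1-y_m)&\le v\cdot y-a\Big(1-\frac1q\Big)\\&\le v\cdot z+a|v|^2+\frac{|y-z|^2}{4a}-a\Big(1-\frac1q\Big).\end{aligned} \tag{5}$$

For $i\in I$ we have $z_i=\theta+2a(1-a)p_i$, unless $i=m$ and $p_m=0$. In that case $z_m\le\theta$ and $v_m>0$. In either case $v\cdot z\le2a(1-a)\,v\cdot p$. Completing the square and using $|p|^2\ge1/q$ gives
$$\begin{aligned}v\cdot z+a|v|^2&\le a\,|v+(1-a)p|^2-a(1-a)^2|p|^2\\&\le a\Big(1-\frac{2a}q+\frac{a^2}q-\frac{(1-a)^2}q\Big)=a\Big(1-\frac1q\Big).\end{aligned}$$
Together with (5), this proves (4).

### 3.2 Inequality for the Relative Entropy

For $0<c<1$ put $\kappa=2\ln(1+c)$ and $\beta=\frac{1-c}{1+c}$. The relation $\kappa=2\ln\frac2{1+\beta}$ is the one occurring in the binary expert bounds [6, 7]. The predictor $\Psi^c$ uses
$$p_i=\frac1\kappa\max\Big\{\ln\frac{z_i}\theta,\,0\Big\},$$
where $\theta>0$ is determined by $\sum_ip_i=1$. We claim that
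$$\kappa(1-p\cdot y)+(1-y_m)\ln\beta\;\le\;h_k. \tag{6}$$

Now let $I$ be the support of $p$, $q=|I|$ and $\zeta=\sum_{i\in I}z_i$. We have $z_ie^{-\kappa p_i}=\min\{z_i,\theta\}$ for all $i$. By convexity, $\zeta=\theta\sum_{i\in I}e^{\kappa p_i}\ge q\theta e^{\kappa/q}$. Put
$$f_i=\kappa(1-p_i)+(1-\delta_{im})\ln\beta,\qquad\varphi(u)=e^{\kappa u}\big(1-(1-\beta)u\big).$$
Then
$$\sum_iz_ie^{f_i}\le e^\kappa\big[\beta(1-\zeta+q\theta)+(1-\beta)\theta\big]\le(1-\zeta)\,\varphi(1)+\zeta\,\varphi\Big(1-\frac1q\Big).$$
The function $\ln\varphi$ is concave on $[0,1]$ and vanishes at $0$ and $\frac12$. Hence $\varphi\le1$ on $\{0\}\cup[\frac12,1]$. This set contains $1-1/q$ because $q$ is a positive integer. So the sum is at most 1, and (2) yields (6).

### 3.3 Halving the Known Bounds

**Theorem 1 (Tuned error bounds).** *For every finite alphabet, every $\mu\in M$, every $n$ and all $a,c\in(0,1)$,*
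$$R_{n\Theta^a}\le\frac{aE_{n\mu}+S_n/(4a)}{1-a},\qquad R_{n\Psi^c}\le\frac{H_n-E_{n\mu}\ln(1-c^2)}{2\ln(1+c)} .$$
*Consequently*
$$\inf_aR_{n\Theta^a}\le\tfrac12B(E_{n\mu},S_n),\qquad\inf_cR_{n\Psi^c}\le\tfrac12C(E_{n\mu},H_n).$$

The first two bounds follow by taking expectations in (4) and (6), summing over $k$, and using $\kappa+\ln\beta=\ln(1-c^2)$. The last bound is then immediate from the definition of $C$.

For the remaining one, note that $\rho=\frac12B(E,S)$ is the larger root of
$$\rho^2=(E+\rho)S. \tag{7}$$
If $S>0$, take $a=S/(2\rho)\le\frac12$. Then $a(E+\rho)=S/(4a)=\rho/2$, so $aE+S/(4a)=(1-a)\rho$. If $S=0$, let $a\to0$. ∎

## 4 Error Bounds

The best value of $a$ depends on $\mu$ and $n$, so Theorem 1 does not yet give a universal predictor. The usual doubling of a guess for $E_{n\mu}$ would lose a constant factor. We instead combine the predictors $\Theta^a$, using learning rates that can be much smaller than $a$.

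### 4.1 A Parameter-Free Predictor

We use the multiplicative update of Prod [13] with several learning rates, as in [14, 15], and let components enter late, like the specialists of [16]. The weights and entry times are chosen so that the leading constant is preserved and no $\ln\ln n$ term appears.

For integers $j\ge0$ and $r\ge1$, *component* $(j,r)$ has the parameters
$$b_{jr}=2^{-j-1-\lfloor\log_2r\rfloor},\qquad a_{jr}=r\,b_{jr}\in[2^{-j-1},2^{-j}),\qquad\pi_{jr}=\frac{2^j}{r(r+1)} .$$
Every pair $(a,b)$ in which $b\in\{\frac12,\frac14,\dots\}$ and $a\in(0,1)$ is an integer multiple of $b$ belongs to some component.

We define the vectors $p_k$ of the predictor $\Theta^*$ recursively. Let $p_k^a$ be the vector of $\Theta^a$ at time $k$, and put
$$\ell_k=1-p_k(x_k),\qquad\ell_k^a=1-p_k^a(x_k),\qquad L_k=\sum_{t\le k}\ell_t .$$
These are functions of $x_{1:k}$ alone, and $\mathbf EL_n=E_{n\Theta^*}$. The *phase* at time $k$ is $j_k=\lfloor\log_4(1+L_{k-1})\rfloor$. Component $(j,r)$ is *active* at time $k$ if $j\le j_k$.

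Each component carries a factor $W^{jr}$, equal to 1 until it becomes active. The prediction and the update of the active components are
$$p_k=\frac{\sum_{\text{active}}\pi_{jr}b_{jr}W^{jr}_{k-1}\,p_k^{a_{jr}}}{\sum_{\text{active}}\pi_{jr}b_{jr}W^{jr}_{k-1}},\qquad W_k^{jr}=W_{k-1}^{jr}\big(1+b_{jr}(\ell_k-\ell_k^{a_{jr}})\big). \tag{8}$$
All factors are positive. The sums converge by (9) below.

### 4.2 Error Bound

**Theorem 2 (Error bound).** *Let*
$$\Gamma(s)=\Big(\sqrt{s+32}+5\sqrt{\ln(s+32)}\Big)^2 .$$
*The predictor $\Theta^*$ depends only on $\xi$. For every finite alphabet, every $\mu\in M$ and every $n$,*
$$0\;\le\;E_{n\Theta^*}-E_{n\mu}\;\le\;\tfrac12B\big(E_{n\mu},\Gamma(S_n)\big)\;\le\;\sqrt{E_{n\mu}\Gamma(S_n)}+\Gamma(S_n).$$
*The same holds with $H_n$ or $d_\mu$ in place of $S_n$.*

We have $\Gamma(s)=s+O(\sqrt{s\ln s})$ as $s\to\infty$, and $B(E,\lambda s)\le\lambda B(E,s)$ for $\lambda\ge1$. The new bound is therefore at most
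$$\frac12+O\Big(\sqrt{\frac{\ln s}s}\Big)$$
times the bound $B(E_{n\mu},s)$ of [2, 3], for each of $s=S_n,H_n,d_\mu$. This is uniform in $n$, $E_{n\mu}$, the class and the alphabet. The coefficient of $\sqrt{E_{n\mu}}$ is below the earlier $2\sqrt s$ for all $s\ge200$. For small $s$ the earlier bound is better, and Section 5.1 shows that some overhead there is unavoidable.

There is no conflict with the Bayes optimality of $\Theta_\xi$. That rule minimizes the $w$-average of the regret, and the average is hardly affected by an environment of small weight.

### 4.3 Proof of Theorem 2

**Size of the factors.** By the choice of $p_k$,
$$\sum_{\text{active}}\pi_{jr}b_{jr}W_{k-1}^{jr}\big(\ell_k-\ell_k^{a_{jr}}\big)=0 .$$
So the update preserves $\sum_{\text{active}}\pi_{jr}W^{jr}$. Activating the components with first index $j$ adds $\sum_r\pi_{jr}=2^j$. By induction,
$$\sum_{j\le j_k}\sum_r\pi_{jr}W_k^{jr}=2^{j_k+1}-1,\qquad\text{hence}\qquad W_k^{jr}\le2^{j_k+1-j}\,r(r+1)\quad(j\le j_k). \tag{9}$$

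**Comparison with one component.** For $u,v\in[0,1]$ and $0<b<1$,
$$\ln\big(1+b(u-v)\big)\;\ge\;u\ln(1+b)+v\ln(1-b). \tag{10}$$
Indeed, the difference of the two sides is concave in $(u,v)$ and nonnegative at the four corners of the square.

Put $\lambda=-\ln(1-b)\ge b$. The function $\ln(1+b)-(1-b)\lambda$ of $b$ vanishes at 0 and has derivative $\lambda-\frac b{1+b}\ge0$. So the right side of (10) is at least $\lambda[(1-b)u-v]$.

Let component $(j,r)$ have parameters $a,b$ and be first active at time $k_0$. For $t\ge k_0$, summation and (9) give
$$\sum_{k=k_0}^t\big[(1-b)\ell_k-\ell_k^a\big]\le\frac1b\ln\big(2^{j_t+1-j}r(r+1)\big).$$
The right side is positive. Multiplying by $1-a$ and using $(1-a)(1-b)\ge1-a-b$, we get
$$\sum_{k=k_0}^t\big[\ell_k-(1-a)\ell_k^a\big]\le(a+b)\sum_{k=k_0}^t\ell_k+\frac1b\ln\big(2^{j_t+1-j}r(r+1)\big). \tag{11}$$

**Covering all times.** Fix a target component $(j,r)$ with parameters $a,b$. Before it is active, we compare with component $(j_k,1)$. Thus set $a_k=2^{-j_k-1}$ if $j_k<j$, and $a_k=a$ otherwise. Then $a_k\ge a$, and $a_k$ is determined by $x_{<k}$. We may therefore apply (4) with parameter $a_k$ at each history, which yields
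$$R_{n\Theta^*}\le\frac{S_n}{4a}+\mathbf E\sum_{k\le n}\big[\ell_k-(1-a_k)\ell_k^{a_k}\big]. \tag{12}$$

We bound the last sum on every sequence. Within a phase $j'<j$, the $\ell_k$ sum to at most $3\cdot4^{j'}+1\le4^{j'+1}$. Component $(j',1)$ becomes active at the start of this phase, and both of its parameters equal $2^{-j'-1}$. By (11), the phase, or the part of it up to time $n$, contributes at most
$$2^{-j'}4^{j'+1}+2^{j'+1}\ln4\le7\cdot2^{j'} .$$
All these phases together contribute at most $7\cdot2^j\le7/a$.

For the remaining times apply (11) to the target. Since $2^{j_n}\le\sqrt{1+L_n}$, $\;2^{1-j}\le4a$ and $r(r+1)\le2a^2/b^2$, they contribute at most
$$(a+b)L_n+\frac1{2b}\ln\big(1+64a^6b^{-4}(1+L_n)\big).$$
This expression is nonnegative, so it is also a valid bound if the target is not active by time $n$.

Write $T=E_{n\Theta^*}$ and $\sigma=S_n+32$. From (12) and Jensen's inequality, every component satisfies
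$$R_{n\Theta^*}\le(a+b)T+\frac\sigma{4a}+\frac1{2b}\ln\big(1+64a^6b^{-4}(1+T)\big). \tag{13}$$

**Choice of the target.** We show that $R_{n\Theta^*}\le\sqrt{T\,\Gamma(S_n)}$. If $T\le\sigma$, this follows from $R_{n\Theta^*}\le T\le\sqrt{T\sigma}$.

Let $T>\sigma$ and $G=\ln\sigma$. Since $\sigma\ge32$, we have $G\le\sigma/9$ and $G^2\ge12$. Choose $u\in[\frac12,1)$ such that $b=u\sqrt{G/T}$ is an integer power of two. Let $a$ be the least integer multiple of $b$ with $a\ge a_0:=\frac12\sqrt{\sigma/T}$. Then
$$b\le\tfrac13\sqrt{\sigma/T},\qquad a\le a_0+b\le\tfrac56\sqrt{\sigma/T}<1,$$
so $(a,b)$ belongs to a component. Moreover,
$$1+64a^6b^{-4}(1+T)\le1+64\Big(\frac56\Big)^6\cdot\frac{16}{12}\cdot\frac{33}{32}\,\sigma^3\le1+30\sigma^3\le\sigma^4 .$$
Now (13) gives
$$R_{n\Theta^*}\le a_0T+\frac\sigma{4a_0}+2bT+\frac{2G}b=\sqrt{\sigma T}+2\Big(u+\frac1u\Big)\sqrt{GT}\le\sqrt{T\,\Gamma(S_n)} .$$

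Since $T=E_{n\mu}+R_{n\Theta^*}$, comparison with (7) gives $R_{n\Theta^*}\le\frac12B(E_{n\mu},\Gamma(S_n))$. The last inequality of the theorem is subadditivity of the square root. The versions with $H_n$ and $d_\mu$ follow from (1) and monotonicity. ∎

### 4.4 Deterministic Prediction

In terms of $S_n$, the lower bound of [3] prevents deterministic predictors from improving the constant 2. In terms of the prior weight, they can improve it.

**Theorem 3 (Deterministic error bound).** *For every $M$ and $w$ there is a deterministic predictor $\Theta^\circ$ such that, for all $\mu\in M$, all $n$ and all integers $r\ge1$,*
$$R_{n\Theta^\circ}\le\Big(1+\frac1r\Big)R_{n\Theta^*}+(r+1)\big(d_\mu+2\ln(r+1)\big).$$
*In particular, for each $\varepsilon\in(0,1]$ there is a constant $A_\varepsilon$, depending only on $\varepsilon$, such that*
$$R_{n\Theta^\circ}\le(1+\varepsilon)\sqrt{E_{n\mu}d_\mu}+A_\varepsilon d_\mu\qquad\text{whenever }d_\mu\ge A_\varepsilon .$$

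The reason is that the regret is a sum of nonnegative terms, one for each history. When the guesses are drawn independently, its fluctuation is governed by the regret itself, which is much smaller than the number of errors.

For the proof we use Raghavan's method of pessimistic estimators [17]. For a history $x$ and a symbol $i$ let
$$g_\nu(x,i)=\max_{i'}\nu(xi')-\nu(xi)\in[0,1].$$
This is the contribution of guessing $i$ at $x$ to the regret in environment $\nu$. Let $\bar g_\nu(x)$ be its mean when $i$ is drawn as by $\Theta^*$.

Go through all histories in order of length, fixing one guess at a time. Let $X_\nu$ be the sum of $g_\nu$ over the guesses fixed so far, and $\bar X_\nu$ the corresponding sum of $\bar g_\nu$. The potential
$$\Phi=\sum_{\nu\in M}\sum_{r\ge1}\frac{w_\nu}{r(r+1)}\Big(1+\frac1r\Big)^{X_\nu}e^{-\bar X_\nu/r}$$
starts at 1. We have $(1+1/r)^g\le1+g/r$ for $g\in[0,1]$, and $1+\bar g/r\le e^{\bar g/r}$. So drawing the next guess as $\Theta^*$ does not increase $\Phi$ in expectation. Hence some symbol does not increase $\Phi$, and $\Theta^\circ$ takes the first such symbol.

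Once all histories of length less than $n$ have been treated, $X_\mu=R_{n\Theta^\circ}$ and $\bar X_\mu=R_{n\Theta^*}$. Every term of $\Phi$ is at most 1, so
$$R_{n\Theta^\circ}\ln\Big(1+\frac1r\Big)\le\frac{R_{n\Theta^*}}r+d_\mu+\ln\big(r(r+1)\big).$$
The first claim follows from $\ln(1+1/r)\ge1/(r+1)$. For the second, take $r=\lceil3/\varepsilon\rceil$ and apply Theorem 2, with $d_\mu$ so large that $\Gamma(d_\mu)\le(1+\varepsilon/3)^2d_\mu$. ∎

Unlike $\Theta^*$, this predictor uses the individual members of $M$. We make no claim about its efficiency.

## 5 Lower Bounds

### 5.1 Optimality of the Constants

**Theorem 4 (Lower bounds).** *Let the alphabet be binary and the weights uniform. Predictors may be randomized and may know $M$ and $n$.*

*(i) For every $n$ and every $\rho>0$ there is a finite class whose members share the same $E_{n\mu}$, $S_n$ and $H_n$, with $S_n/E_{n\mu}=\rho$, such that every predictor $\Theta$ satisfies, for some $\mu\in M$,*
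$$R_{n\Theta}\ge\tfrac12B(E_{n\mu},S_n)\qquad\text{and}\qquad R_{n\Theta}\ge\tfrac12C(E_{n\mu},H_n).$$

*For the next two parts, let $\varepsilon>0$, let $K$ be sufficiently large given $\varepsilon$, and let $n$ be sufficiently large given both.*

*(ii) There is a class of size $K$ such that every predictor $\Theta$ satisfies $R_{n\Theta}\ge(1-\varepsilon)\sqrt{\frac n2\ln K}$ for some $\mu\in M$.*

*(iii) There is a class of size $K$ on which $\Theta_\xi$ meets no ties and satisfies $R_{n\Theta_\xi}\ge(2-\varepsilon)\sqrt{\frac n2\ln K}$ for some $\mu\in M$.*

By (i), both optimized bounds of Theorem 1 are exact. In (ii) and (iii) we have $d_\mu=\ln K$ and $E_{n\mu}\le n/2$. Consider bounds of the form $\gamma\sqrt{E_{n\mu}d_\mu}+f(d_\mu)$, valid for all large $d_\mu$, with $f$ arbitrary. The infimum of the possible $\gamma$ is thus exactly 2 for $\Theta_\xi$. It is exactly 1 over all predictors, and also over all deterministic predictors.

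Part (iii) also shows that $\Gamma(S_n)$ cannot be replaced by $S_n$ in Theorem 2, for any predictor depending only on $\xi$. Applied to the class $\{\xi\}$, such a bound would force zero regret under $\xi$. For the mixture in (iii), which has full support, the predictor would then equal $\Theta_\xi$, and $\Theta_\xi$ violates the bound.

### 5.2 Proof of Theorem 4

Part (i) uses biased coins, as does [3]. Part (ii) adapts the random-experts argument of [7]. Measures on $\{0,1\}^n$ are continued by fair coin flips.

**(i)** Fix $0<\delta<\frac12$. For $v\in\{0,1\}^n$, let $\mu_v$ have independent bits with $\mu_v(x_k=v_k)=\frac12+\delta$. The mixture is the fair coin, so every predictor makes $n/2$ errors on average over $v$. Since $E_{n\mu}=n(\frac12-\delta)$, some $\mu_v$ has regret at least $n\delta$. Also
$$S_n=2n\delta^2,\qquad H_n=n\big(\tfrac12+\delta\big)\ln(1+2\delta)+n\big(\tfrac12-\delta\big)\ln(1-2\delta).$$
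Substitution gives $B(E_{n\mu},S_n)=2n\delta$, and the choice $c=2\delta$ gives $C(E_{n\mu},H_n)\le2n\delta$. The ratio $2\delta^2/(\frac12-\delta)$ takes every positive value.

**(ii)** Draw $x,v^1,\dots,v^K$ independently and uniformly from $\{0,1\}^n$, and let $D_i$ be the Hamming distance between $x$ and $v^i$. The variables $(n-2D_i)/\sqrt n$ are independent normalized sums of random signs. Their maximum has second moment at most $K$. By the central limit theorem and uniform integrability, its mean tends, as $n\to\infty$, to the expected maximum of $K$ independent standard normal variables. That expectation is $(1+o(1))\sqrt{2\ln K}$ as $K\to\infty$.

So there are fixed words $v^i$ for which the mean of $\min_iD_i$ over $x$ is at most
$$\frac n2-(1-\varepsilon)\sqrt{\frac n2\ln K}. \tag{14}$$
We may take the words distinct, since replacing a duplicate cannot increase the minimum.

Partition $\{0,1\}^n$ into cells $V_i$ by assigning each string to a nearest word, and let $\mu_i$ be uniform on $V_i$. Average the regret over $i$ with the coefficients $|V_i|2^{-n}$. The averaged distribution is uniform, so any predictor averages $n/2$ errors. The informed predictor for $\mu_i$ is at least as good as guessing the bits of $v^i$, so the informed errors average at most (14). Some $\mu_i$ therefore has the stated regret.

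**(iii)** Order $\{0,1\}^n$ by decreasing number of ones. Cut the uniform distribution into $K-1$ consecutive pieces of equal mass, splitting atoms where necessary. Normalize the pieces to obtain $\mu_1,\dots,\mu_{K-1}$. Let $\mu_K$ have independent bits, each equal to 0 with probability $\frac23$.

Then $\xi$ is a proper mixture of the fair coin and $\mu_K$. Hence $\xi(0\mid x_{<k})>\frac12$ at every history, and $\Theta_\xi$ always guesses 0. Under $\mu_1$, the informed predictor is at least as good as always guessing 1. The regret is therefore at least the expected excess of ones over zeros.

By the central limit theorem, this excess is at least $(t_K-o(1))\sqrt n$ on the support of $\mu_1$, where $t_K$ is the upper $\frac1{K-1}$-quantile of the standard normal distribution. Since $t_K\sim\sqrt{2\ln K}$, the claim follows. ∎

## 6 Generalizations

### 6.1 General Loss Function

Suppose an action $m$ from a finite set incurs loss $l_{im}\in[0,1]$ when symbol $i$ occurs. The loss may depend on $x_{<k}$. Let $L_{n\mu}$ be the expected loss of the best informed scheme. The Bayes scheme $\Lambda_\xi$ has regret at most $H_n+\sqrt{4L_{n\mu}H_n+H_n^2}$ [2, 3].

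**Theorem 5 (Loss bound).** *There are randomized schemes $\Lambda^a$ whose regrets have infimum over $a$ at most $H_n+\sqrt{2L_{n\mu}H_n+H_n^2}$. There is a parameter-free scheme whose regret, for all $\mu$ and $n$, is at most*
$$\sqrt{L_{n\mu}\Gamma(2H_n)}+\Gamma(2H_n).$$
*The resulting coefficient $\sqrt2$ of $\sqrt{L_{n\mu}H_n}$ cannot be lowered uniformly over alphabets and losses.*

The coefficient agrees with that of tuned Hedge [18]. The proof uses the optimality condition of the log-optimal portfolio [19].

Write $l_{ip}$ for the mean loss of a mixed action $p$, and put $c=1-e^{-2a}$. Let $\Lambda^a$ choose $p$ to maximize $\sum_iz_i\ln(1-c\,l_{ip})$. The derivative towards any action $m$ is nonpositive, which means
$$\sum_iz_i\,\frac{1-c\,l_{im}}{1-c\,l_{ip}}\le1 .$$
For $l\in[0,1]$ we have $\ln(1-cl)\ge-2al$ and $-\ln(1-cl)\ge cl\ge2a(1-a)l$. So (2) gives
$$(1-a)\sum_iy_il_{ip}\le\sum_iy_il_{im}+\frac{2h_k}{4a}.$$
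This is (4) with $2h_k$ in place of $s_k$. Apart from (4), the arguments for $\Theta^a$ and $\Theta^*$ use only that the loss lies in $[0,1]$ and is affine in $p$. Both upper bounds follow.

For the lower bound take $N$ symbols, $N$ actions and $l_{im}=\delta_{im}$. For $v\in\mathcal A^n$, let $\mu_v$ have independent symbols, with probability $(1-\delta)/N$ on $v_k$ and the rest spread evenly. Under the uniform mixture every scheme loses $n/N$, while $L_{n\mu}=n(1-\delta)/N$. So some $\mu_v$ has regret at least $n\delta/N$. As $\delta\to0$ we have $H_n\sim n\delta^2/(2(N-1))$, and therefore
$$\frac{n\delta/N}{\sqrt{L_{n\mu}H_n}}\to\sqrt{2(1-1/N)},\qquad\frac{H_n}{L_{n\mu}}\to0 .$$
Both $n$ and $N$ are arbitrary. ∎

### 6.2 Losses Depending on Earlier Actions

Hutter [2, Section 5.5] asks whether the Bayes scheme and its bounds extend to losses that depend on earlier actions, with $\mu$ still independent of the actions. Some assumption is needed. If a wrong first guess is charged in every round, two deterministic environments already force regret $n/2$.

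Fix a horizon $n$, a finite action set, and losses in $[0,1]$ that may depend on all symbols and actions so far. Let $\Lambda_\xi$ and $\Lambda_\mu$ minimize the total expected loss under $\xi$ and $\mu$ respectively, by backward induction. Let $V_k$ be the least $\xi$-expected loss after round $k$, given the symbols and actions up to that round.

Assume that changing the past actions, with the symbols fixed, changes $V_k$ by at most $\tau$. This holds if each loss depends on the actions only through the current one and the preceding $\tau$, because one can copy the optimal continuation of the other action history. Losses with finite memory were studied by Merhav et al. [20].

**Theorem 6 (Action-dependent losses).** *Under this assumption, the $\mu$-expected losses $L_{n\xi}$ of $\Lambda_\xi$ and $L_{n\mu}$ of $\Lambda_\mu$ satisfy*
$$0\le L_{n\xi}-L_{n\mu}\le2(\tau+1)H_n+2\sqrt{2(\tau+1)L_{n\mu}H_n}.$$

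Run both schemes on the same sequence. Let $u_k$ and $v_k$ be the losses of $\Lambda_\xi$ and $\Lambda_\mu$. Let $D_k$ be $V_k$ at the actions of $\Lambda_\xi$ minus $V_k$ at the actions of $\Lambda_\mu$. Then $D_0=D_n=0$ and $|D_k|\le\tau$. Bellman's equation gives
$$\mathbf E_\xi[u_k-v_k+D_k\mid x_{<k}]\le D_{k-1}.$$

For $t>0$ put $\theta=t+\tau+1$ and $\alpha=1/(t+2\tau+2)$. With $b=1/(\theta+D_k)\in(0,1)$ we have
$$\ln(1+b)\ge\frac b{1+b}\ge\alpha,\qquad-\ln(1-b)\le\frac b{1-b}\le\frac1t .$$
So (10) yields
$$(\theta+D_k)\,e^{\alpha u_k-v_k/t}\le\theta+D_k+u_k-v_k .$$
Hence $(\theta+D_k)\exp\sum_{k'\le k}(\alpha u_{k'}-v_{k'}/t)$ is a $\xi$-supermartingale. Since $D_0=D_n=0$, we obtain $\mathbf E_\xi\exp\sum_{k\le n}(\alpha u_k-v_k/t)\le1$.

Applying (2) to the distributions of $x_{1:n}$ gives
$$L_{n\xi}\le(t+2\tau+2)\Big(H_n+\frac{L_{n\mu}}t\Big).$$
Taking the infimum over $t$ proves the upper bound. The lower bound is the optimality of $\Lambda_\mu$. ∎

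The order in $\tau$ is correct. In the class of Theorem 4(i), follow each symbol by $\tau$ dummy rounds, and charge its error in those rounds as well. This multiplies the regret and the informed loss by $\tau+1$ and leaves the relative entropy unchanged.

### 6.3 Unnormalized Forecasts

The proof of (4) never uses that $z$ is a probability vector. The bounds in terms of $S_n$ in Theorems 1 and 2 therefore hold for arbitrary real-valued forecasts. This includes the conditionals of Solomonoff's semimeasure.

## 7 Summary

Guessing the most probable symbol under a Bayes mixture has twice the necessary worst-case regret. Smoothing the guess halves the known horizon-free bounds exactly, for every finite alphabet. For large $d_\mu$, the optimal leading term $\sqrt{E_{n\mu}d_\mu}$ is attained without knowledge of the horizon, the noise level or the weight of the true environment, and also by a deterministic predictor. For general bounded losses the optimal leading term is $\sqrt{2L_{n\mu}H_n}$. Square-root bounds persist for the Bayes scheme when past actions have a bounded effect on future loss.

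## References

1. R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24, 1978.
2. M. Hutter. Convergence and error bounds for universal prediction of nonbinary sequences. Technical Report IDSIA-07-01, 2001.
3. M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR* 4, 2003.
4. Z. Yang, V. Eminyan, R. Schlüter, H. Ney. Refined statistical bounds for classification error mismatches with constrained Bayes error. arXiv:2409.01309, 2024.
5. Z. Yang, V. Eminyan, R. Schlüter, H. Ney. Classification error bound for low Bayes error conditions in machine learning. arXiv:2501.15977, 2025.
6. V. Vovk. Aggregating strategies. *COLT*, 1990.
7. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *J. ACM* 44, 1997.
8. R. Yaroshinsky, R. El-Yaniv, S. Seiden. How to better use expert advice. *Machine Learning* 55, 2004.
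9. A. Martins, R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
10. M. Feder, N. Merhav, M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inform. Theory* 38, 1992.
11. D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
12. D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
13. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
14. P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
15. W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
16. Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
17. P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* 37, 1988.
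18. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 1997.
19. R. Bell, T. Cover. Game-theoretic optimal portfolios. *Management Science* 34, 1988.
20. N. Merhav, E. Ordentlich, G. Seroussi, M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Trans. Inform. Theory* 48, 2002.
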